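# Asynchronous SGD without Gradient Delay: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous SGD without gradient delay, workers continue their local steps while a server averages their previous updates. The main theorem on this method bounds the expected regret by $O(\tau^2+\sqrt T)$, where $\tau$ is the maximal staleness. Its proof follows the discrepancy between workers from cycle to cycle. We give a short proof that avoids this. Each worker runs sequential SGD, interrupted by periodic resets. By letting two workers see the same samples, we show that only the first $O(\tau)$ resets can increase the mean squared distance to the minimizer. Each of them costs $O(\tau)$ regret. The argument gives the theorem with smaller constants, and it uses neither the Gaussian noise model nor the condition that ties the variance to the staleness.

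## 1 Introduction

Distributed SGD can hide communication time by computing new gradients while earlier updates are being merged. The paper *Asynchronous SGD without Gradient Delay for Efficient Distributed Training*, cited below as [ASGD], proposes such a method. Its main result, Theorem 3.9, is a regret bound of order $\tau^2+\sqrt T$ for smooth convex losses. This removes a logarithm from the bound $O(\tau^2\log T+\sqrt T)$ that Langford et al. (2009) obtained for SGD with delayed gradients.

The only earlier proof of this theorem known to us is the original one, which takes seven lemmas and a preliminary regret theorem. It views the average of the local models as a perturbed SGD iterate and bounds the perturbation through the discrepancy between workers. The standard analyses of local SGD, such as Stich (2019) and Khaled et al. (2020), have the same plan. Shen et al. (2019) study the same update rule under the name CoCoD-SGD, and Zhou & Pu (2026) and Maziane et al. (2026) study decentralized and sparse variants. These three works prove stationarity bounds for non-convex losses at a constant learning rate, and their bounds also pay for the discrepancy.

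The closest precedent for our approach is the result of Woodworth et al. (2020, Theorem 2), restated by Patel et al. (2026), that local SGD retains the guarantee of a single machine. In local SGD the workers move to their *current* average, which by convexity cannot increase their mean squared distance to the minimizer. In [ASGD] the average is one cycle old, and merging with it can increase that distance.

Our contribution is the observation that, in expectation, the stale merge is harmless too once the learning rate is small. The theorem then follows from the sequential argument of Zinkevich (2003). We need no perturbed iterate, no recursion across cycles and no estimate of the noise. Apart from Zinkevich's argument, we borrow the growth estimate for two SGD runs on common samples, as in Hardt et al. (2016), and the division into early and late iterations, as in Langford et al. (2009) and [ASGD]. Every step is proved here.

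## 2 Algorithm Description

The theorem concerns Algorithm 2 of [ASGD], which we now recall. Let $W$ be the set of workers. We write $\operatorname{avg}_w$ for the average over $W$, and $\operatorname{avg}_{w,w'}$ for the average over all $|W|^2$ ordered pairs.

### 2.1 Local steps

The staleness $\tau$ is even, and $\beta=\tau/2$. Cycle $i\ge0$ consists of the iterations $t=i\beta+1,\dots,(i+1)\beta$. All workers start from the same model. At iteration $t$, worker $w$ holds a model $x_{t,w}$, draws a loss $f_{t,w}$ and moves to

$$x_{t,w}-\eta_t g_{t,w},\qquad\text{where } g_{t,w}=\nabla f_{t,w}(x_{t,w}),\quad \eta_t=\sigma/\sqrt t .$$

For a given cycle, $y_w$ denotes the model with which worker $w$ begins it. The *model update* $\Delta_w$ is the sum of the worker's $\beta$ steps $-\eta_tg_{t,w}$ in that cycle.

### 2.2 The reset operation

Each worker begins a cycle at the server model plus its own update from the preceding cycle (zero if $i=0$). During the cycle, the server adds the average of those updates to that same server model. It therefore arrives at $\bar y=\operatorname{avg}_w y_w$. When the cycle ends, each worker receives $\bar y$ and adds its new update. Thus the last step of the cycle is followed by the *reset*

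$$y_w+\Delta_w\ \longmapsto\ \bar y+\Delta_w . \tag{1}$$

A reset can undo progress. Take the loss $x^2/2$, two workers at $\pm1$, and a cycle consisting of one step with learning rate $1$. Both workers reach the minimizer, and (1) then sends them to $\mp1$.

## 3 Analysis

Put $x_t=\operatorname{avg}_w x_{t,w}$, $f_t=\operatorname{avg}_w f_{t,w}$ and $D(x\|x')=\frac12\|x-x'\|^2$. Let $x^*$ minimize the expected loss $f^*$. The regret is

$$R[X]=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).$$

Theorem 3.9 of [ASGD] asserts that, for every $\sigma>0$,

$$E R[X]\le 4FLH(1+2\sigma^2H)\tau^2+\Big(\sigma L^2+\frac{F^2}{\sigma}+4FH\sigma\Big)\sqrt T . \tag{2}$$

It assumes convex losses, sampled independently from one distribution, whose gradients are bounded by $L$ and $H$-Lipschitz on a domain $X$ where $D<F^2$. It further assumes additive Gaussian gradient noise $e_{t,w}$ with $\tau\cdot\operatorname{var}(e_{t,w})\le1$.

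Theorem 3.4 below gives a smaller bound than (2) from the following assumptions alone. They are in force from now on.

- **(A1)** The losses $f_{t,w}$ are i.i.d. over $t$ and $w$, with mean $f^*$. They are convex and differentiable on a convex set $X\subseteq\mathbb R^n$ that contains $x^*$ and the models $x_{t,w}$.
- **(A2)** Each $\nabla f_{t,w}$ is $H$-Lipschitz on $X$.
- **(A3)** For all $w$ and all $t\le T$, we have $E\|g_{t,w}\|^2\le L^2$ and $E\,D(x^*\|x_{t,w})\le F^2$.

All three hold in the setting of [ASGD]. The algorithm has no projection and evaluates gradients at the local models, so these are taken to lie in the domain $X$ there as well. The gradient conditions are stated there for $f_t$ and applied to each $f_{t,w}$. The note at the end of Appendix A shows that the two versions agree. Unlike pointwise bounds, (A3) also permits $X=\mathbb R^n$ and nondegenerate Gaussian noise.

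We measure progress by the workers' own distances to the minimizer. Define

$$\Phi_t=\operatorname{avg}_w E\,D(x^*\|x_{t,w}),\qquad J_t=\Phi_{t+1}-\operatorname{avg}_w E\,D(x^*\|x_{t,w}-\eta_tg_{t,w}).$$

Thus $J_t$ is the change in this potential caused by a reset after iteration $t$, and $J_t=0$ unless $t$ ends a cycle. The first lemma is the sequential regret bound with these changes added.

**Lemma 3.1.** *The expected regret satisfies*

$$E R[X]\le\Big(\sigma L^2+\frac{F^2}{\sigma}\Big)\sqrt T+\sum_{t=1}^T\frac{J_t}{\eta_t}. \tag{3}$$

The proof is in Appendix A, as are those of the statements below. Since a reset preserves the mean of the local models, its effect can be computed exactly.

**Lemma 3.2.** *Let $t=(i+1)\beta\le T$. For a pair of workers in cycle $i$, write $u=y_w-y_{w'}$ and $v=\Delta_w-\Delta_{w'}$. Then*

$$J_t=-\tfrac14\operatorname{avg}_{w,w'}E\big(\|u\|^2+2\langle u,v\rangle\big). \tag{4}$$

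*In particular, $J_t=0$ for $i=0$, and $J_t/\eta_t\le FL\tau$ for $i\ge1$.*

### 3.1 Coupled gradient analysis

Formula (4) is *linear* in the model updates. Its value therefore does not change if the two workers use the same samples during the cycle. With common samples and a small learning rate, their updates differ by at most $\|u\|/2$, and then (4) cannot be positive.

**Lemma 3.3.** *Let $t=(i+1)\beta\le T$, where $i\ge1$ and $i\ge4\sigma^2H^2\tau$. Then $J_t\le0$.*

Counting the remaining cycles gives the main result.

**Theorem 3.4.** *Under (A1)–(A3), with $\eta_t=\sigma/\sqrt t$ for any $\sigma>0$,*

$$E R[X]\le4FL\sigma^2H^2\tau^2+\Big(\sigma L^2+\frac{F^2}{\sigma}\Big)\sqrt T . \tag{5}$$

*In particular, (2) holds. The choice $\sigma=F/L$ gives*

$$E R[X]\le\frac{4F^3H^2}{L}\,\tau^2+2FL\sqrt T . \tag{6}$$

Term by term, (5) and (6) imply inequalities (26) and (27) of [ASGD], which are the two assertions of its Theorem 3.9.

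## 4 Conclusions

The regret bound for asynchronous SGD without gradient delay is the sequential bound plus the cost of the early resets. The coefficient of $\sqrt T$ in (5) is exactly the one in the sequential bound, and the mini-batch size need not grow with the staleness. Like the original theorem, the result concerns the algorithm with a fixed cycle length, and it does not assert a speedup in the number of workers.

## References

[ASGD] *Asynchronous SGD without Gradient Delay for Efficient Distributed Training.* Manuscript.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

A. Khaled, K. Mishchenko and P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*, 2020. arXiv:1909.04746.

J. Langford, A. Smola and M. Zinkevich. Slow learners are fast. *NIPS*, 2009. arXiv:0911.0491.

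Y. Maziane, A. Mahran, A. Maranjyan and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

S. Shen, L. Xu, J. Liu, X. Liang and Y. Cheng. Faster distributed deep net training: Computation and communication decoupled stochastic gradient descent. arXiv:1906.12043, 2019.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019. arXiv:1805.09767.

B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir and N. Srebro. Is local SGD better than minibatch SGD? *ICML*, 2020. arXiv:2002.07839.

Y. Zhou and S. Pu. Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493, 2026.

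M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A Proofs

**Proof of Lemma 3.1.** The models held at iteration $t$ are independent of the losses drawn at that iteration. By convexity of $f^*$,

$$E f_t(x_t)=Ef^*(x_t)\le\operatorname{avg}_wEf^*(x_{t,w})=\operatorname{avg}_wEf_{t,w}(x_{t,w}).$$

Now use convexity of $f_{t,w}$, followed by the expansion $D(x^*\|x-\eta g)=D(x^*\|x)-\eta\langle g,x-x^*\rangle+\frac12\eta^2\|g\|^2$ and (A3):

$$E\big(f_t(x_t)-f_t(x^*)\big)\le\operatorname{avg}_wE\langle g_{t,w},x_{t,w}-x^*\rangle\le\frac{\eta_tL^2}{2}+\frac{\Phi_t-\Phi_{t+1}+J_t}{\eta_t}.$$

Sum over $t\le T$. We have $\sum_{t\le T}\eta_t\le2\sigma\sqrt T$. Since $\Phi_{T+1}\ge0$ and $\Phi_t\le F^2$ for $t\le T$, we also have

$$\sum_{t=1}^T\frac{\Phi_t-\Phi_{t+1}}{\eta_t}\le\sum_{t=1}^T\Phi_t\,\frac{\sqrt t-\sqrt{t-1}}{\sigma}\le\frac{F^2}{\sigma}\sqrt T .\qquad\square$$

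**Proof of Lemma 3.2.** For vectors $a_w$ with mean $\bar a$ and any point $z$, expanding the squares gives

$$\operatorname{avg}_w\|a_w-z\|^2=\|\bar a-z\|^2+\tfrac12\operatorname{avg}_{w,w'}\|a_w-a_{w'}\|^2 . \tag{7}$$

The reset (1) preserves the mean, and it changes the difference between workers $w$ and $w'$ from $u+v$ to $v$. So (7) with $z=x^*$ gives $J_t=\frac14\operatorname{avg}_{w,w'}E(\|v\|^2-\|u+v\|^2)$, which is (4). If $i=0$, then $u=0$ and $J_t=0$.

If $i\ge1$, every iteration $s$ of the cycle has $s>t/2$, so $\eta_s\le\sqrt2\,\eta_t$. By (A3) and the triangle inequality for the root mean square, $E\|\Delta_w\|^2\le2(\beta\eta_tL)^2$. Applying (7) to the $y_w$ with $z=x^*$, and to the $\Delta_w$ with $z=0$, we get

$$\operatorname{avg}_{w,w'}E\|u\|^2\le4F^2,\qquad\operatorname{avg}_{w,w'}E\|v\|^2\le(\tau\eta_tL)^2 .$$

Drop the term $\|u\|^2$ from (4). The Cauchy–Schwarz inequality then yields $J_t\le\frac12\cdot2F\cdot\tau\eta_tL$. $\square$

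**Proof of Lemma 3.3.** Fix $w$ and $w'$. Let $\Delta'$ be the model update obtained by running the cycle from $y_{w'}$ with the losses of worker $w$. The two workers' loss sequences in this cycle have the same law and are independent of $(y_w,y_{w'})$. Given $(y_w,y_{w'})$, the new run therefore has the same law as the actual run of $w'$. In particular, its gradients are almost surely evaluated in $X$, and $E\langle u,\Delta'\rangle=E\langle u,\Delta_{w'}\rangle$. Hence

$$E\langle u,v\rangle=E\langle u,\Delta_w-\Delta'\rangle . \tag{8}$$

Compare the run of $w$ with the new run. Let $v_j$ be the difference between the updates they accumulate in their first $j$ steps, and put $r_j=\|u\|+\|v_j\|$, so that $r_0=\|u\|$. After $j$ steps their models differ by $u+v_j$. At the next iteration $s=i\beta+j+1$ they use the same loss, so by (A2) their gradients differ by at most $Hr_j$. Thus $r_{j+1}\le(1+\eta_sH)r_j\le e^{\eta_sH}r_j$. Summing over the cycle and using $i\ge8\sigma^2H^2\beta$,

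$$\sum_s\eta_sH\le\frac{\beta\sigma H}{\sqrt{i\beta}}\le\frac1{\sqrt8}<\ln\frac32 .$$

So $r_\beta\le\frac32\|u\|$, that is, $\|\Delta_w-\Delta'\|\le\frac12\|u\|$. By (8), $E(\|u\|^2+2\langle u,v\rangle)\ge0$ for every pair, and (4) gives $J_t\le0$. $\square$

**Proof of Theorem 3.4.** By Lemmas 3.2 and 3.3, a term $J_t/\eta_t$ in (3) can be positive only if $t$ ends a cycle $i$ with $1\le i<4\sigma^2H^2\tau$. There are at most $4\sigma^2H^2\tau$ such cycles, and each contributes at most $FL\tau$. This proves (5), and substituting $\sigma=F/L$ gives (6). $\square$

**Note on the gradient conditions.** If the average of finitely many i.i.d. vectors lies almost surely in a closed ball, then so does each vector. Otherwise some small ball disjoint from it has positive probability, and with positive probability all the vectors, and hence their average, fall in that small ball. Apply this to the vectors $\nabla f_{t,w}(x)$ and to the vectors $\nabla f_{t,w}(x)-\nabla f_{t,w}(x')$, for $x,x'$ in a countable dense subset of $X$, and extend by continuity. It follows that the constants $L$ and $H$ assumed for $f_t$ are almost surely valid for every $f_{t,w}$.
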